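# A Short Proof of Asymptotic Normality for Distributed Expectile Regression With Covariates Missing at Random

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Expectile regression on distributed, incomplete data can be carried out by minimizing an inverse probability weighted surrogate loss. We give a short proof of the limit theorem of Pan, Liu and Cai for this estimator. The setting is that of their proof: a fixed number of machines, bounded covariates, an interior true parameter, and logistic selection probabilities bounded away from zero. The errors are square integrable and, except in the least-squares case, have no atom at zero and a sign independent of the covariates. We evaluate the gradient at one explicit point and apply one quadratic inequality. The covariance follows from an orthogonal decomposition. The initial estimator may converge in probability to any constant, at any rate. If it is consistent, we obtain the published covariance. Otherwise the published formula can fail, and the same proof gives the correct one.

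**INDEX TERMS** Asymptotic normality, CSL function, expectile regression, missing at random, strong convexity.

## I. INTRODUCTION

Large data sets are often heterogeneous, incomplete and spread over several machines, and each feature has an established treatment. For heterogeneity, Newey and Powell [8] introduced expectile regression, whose loss is

$$\rho_\tau(u)=|\tau-\mathbf 1(u\le0)|\,u^2,\qquad 0<\tau<1. \tag{1.1}$$

For missing covariates, Robins *et al.* [10] developed inverse probability weighted estimators, and Sherwood *et al.* [11] studied such weights in quantile regression. For distributed storage, Jordan *et al.* [7] proposed the communication-efficient surrogate loss (CSL), which Fan *et al.* [4] analyzed further using strong convexity. The theory in [4] and [7] assumes a twice differentiable loss, so it excludes (1.1) when $\tau\ne1/2$. Recently, Vazquez *et al.* [12] studied federated estimators with site-specific and calibrated weights.

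Pan, Liu and Cai [9] combined the three techniques and stated a normal limit for the resulting estimator [9, Theorem 1]. Theirs is the only proof of that theorem known to us. It takes an expansion of the weights from [11], computes the variances and covariances of three sums, and checks a Lindeberg condition using fourth moments. It then expands the objective quadratically, controls the mean and variance of the remainder, and invokes the convexity theorem of Hjort and Pollard [5].

In this paper, we use the fact that $\rho_\tau'$ is piecewise linear with two positive slopes. The distance from the estimator to any point of the parameter space is therefore bounded by a multiple of the gradient there. It suffices to write down the expected linear approximation and check that the gradient at that point is negligible. Beyond the assumed regularity of the logistic fit, the only limit theorems needed are the ordinary law of large numbers and central limit theorem.

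The published statement needs two amendments. First, its proof uses some conditions tacitly, and we list them as (C6). Second, although it allows any initial estimator, its covariance is in general wrong for an inconsistent one. Under (C1)–(C6), we prove the published formula for every consistent initial estimator, and the corrected formula for every initial estimator with a constant limit.

The individual devices are known. The gradient bound is standard in optimization [2, Sec. 9.1.2], and comparison with an explicit first-order approximation is used in [1] and [5]. The view of weight estimation as projection on the score appears in [10]. We treat residuals near zero as Holzmann and Klar [6] do for sample expectiles. Lemma 2 adapts the textbook proof of Morrey's inequality [3, Sec. 5.6.2], and Sobolev-type bounds have been used in M-estimation before [13]. Our contribution is the short argument that combines them, together with the corrected covariance.

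Section II defines the estimator, Section III states the theorem, and Section IV discusses the argument. The Appendix contains the proof.

## II. DESIGN AND ESTIMATION

Each of $K$ machines holds $n$ observations. The $N=nK$ observations $(X_{ki},Y_{ki},R_{ki})$ are independent copies of $(X,Y,R)$, where

$$Y=X^{\mathrm T}\beta_0+\epsilon,\qquad X=(W^{\mathrm T},T^{\mathrm T})^{\mathrm T}\in\mathbb R^d. \tag{2.1}$$

The vector $V=(Y,W^{\mathrm T})^{\mathrm T}$ is always available, and $R\in\{0,1\}$ indicates whether $T$ is complete. The selection model is

$$P(R=1\mid X,Y)=\pi(V,\gamma)=(1+e^{-V^{\mathrm T}\gamma})^{-1}.$$

Machine $k$ uses a maximum likelihood estimator $\widehat\gamma_k$ of $\gamma$. We call the weights *local* if $\widehat\gamma_k$ is fitted on machine $k$, and *pooled* if all machines use the fit from the whole sample. The notation of [9] suggests pooled weights, whereas the expansions in its Lemma 1 are those of local weights. We treat both.

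Define

$$\widetilde L_k(\beta)=\frac1n\sum_{i=1}^n\frac{R_{ki}}{\pi(V_{ki},\widehat\gamma_k)}\rho_\tau(Y_{ki}-X_{ki}^{\mathrm T}\beta),\qquad \widetilde L_N=\frac1K\sum_{k=1}^K\widetilde L_k. \tag{2.2}$$

The factor $R_{ki}$ is omitted in [9, (2.4)] but present in the appendix of that paper. Given an initial estimator $\overline\beta$, the CSL function and its minimizer are

$$\widetilde L(\beta)=\widetilde L_1(\beta)+\langle\nabla\widetilde L_N(\overline\beta)-\nabla\widetilde L_1(\overline\beta),\beta\rangle,\qquad \widehat\beta\in\arg\min_{\beta\in\mathcal B}\widetilde L(\beta). \tag{2.3}$$

## III. ASYMPTOTIC PROPERTIES

Write $\mathbb P_k$ for the average over machine $k$ and $\mathbb P_N$ for the average over all observations. Let $\pi=\pi(V,\gamma)$ and $\psi=\rho_\tau'$, and let $s=(R-\pi)V$ be the logistic score.

The covariance in [9] is expressed through $\overline\beta$. Since a limiting covariance cannot depend on the sample, we evaluate it at the probability limit $b$ of $\overline\beta$. A fixed initial value is the case $\overline\beta=b$. With $\overline\epsilon=Y-X^{\mathrm T}b$, put

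$$
\begin{aligned}
\Sigma_0&=\mathrm E[XX^{\mathrm T}\psi^2(\epsilon)/\pi], &
\overline\Sigma_0&=\mathrm E[XX^{\mathrm T}\psi^2(\overline\epsilon)/\pi],\\
\overline{\overline\Sigma}_0&=\mathrm E[XX^{\mathrm T}\psi(\epsilon)\psi(\overline\epsilon)/\pi], &
\Sigma_1&=\mathrm E[XX^{\mathrm T}],\\
\Sigma_2&=\mathrm E[(1-\pi)VX^{\mathrm T}\psi(\epsilon)], &
\overline\Sigma_2&=\mathrm E[(1-\pi)VX^{\mathrm T}\psi(\overline\epsilon)],\\
I&=\mathrm E[\pi(1-\pi)VV^{\mathrm T}], &
\mu&=\mathrm E[X\psi(\overline\epsilon)].
\end{aligned}
$$

The matrix in [9, Theorem 1] is

$$
\begin{aligned}
\Sigma={}&K(\Sigma_0-\Sigma_2^{\mathrm T}I^{-1}\Sigma_2)+(K-1)(\overline\Sigma_0-\overline\Sigma_2^{\mathrm T}I^{-1}\overline\Sigma_2)\\
&-(2K-2)(\overline{\overline\Sigma}_0-\Sigma_2^{\mathrm T}I^{-1}\overline\Sigma_2).
\end{aligned}\tag{3.1}
$$

Conditions (C1)–(C5) correspond to those of [9]. Condition (C6) records what its proof uses without stating (see Remark 3).

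(C1) $\mathcal B$ is compact and $X$ is bounded.

(C2) The error has distribution function $F$, with $\mathrm E[\psi(\epsilon)\mid X]=0$ and $\mathrm E\epsilon^2<\infty$. The conditional form of the moment assumption in [9] also suffices (see Remark 4).

(C3) The logistic fit has the usual regular expansion $\widehat\gamma_k-\gamma=I^{-1}\mathbb P_ks+o_p(n^{-1/2})$. For pooled weights, $\mathbb P_N$ replaces $\mathbb P_k$.

(C4) $\pi>\alpha$ almost surely, for some $\alpha>0$.

(C5) $\Sigma_0$ and $I$ are finite, and $\Sigma_1$ and $I$ are positive definite.

(C6) $K$ is fixed and $\beta_0$ is interior to $\mathcal B$. If $\tau\neq1/2$, then $P(\epsilon=0)=0$ and $P(\epsilon\le0\mid X)=F(0)$.

**Theorem 1:** *Assume (C1)–(C6), and let $\overline\beta\xrightarrow{p}b$ for a constant $b\in\mathbb R^d$. Put $g(\tau)=(1-\tau)F(0)+\tau(1-F(0))$. Then, as $N\to\infty$,*

$$\sqrt N(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N\Big(0,\frac1{4g^2(\tau)}\Sigma_1^{-1}\Sigma_*\Sigma_1^{-1}\Big). \tag{3.2}$$

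*If $b=\beta_0$ or $K=1$, then $\Sigma_*=\Sigma$ for both kinds of weights, as stated in [9]. In general, for local weights,*

$$\Sigma_*=\tfrac12(\Sigma+\Sigma^{\mathrm T})-(K-1)\mu\mu^{\mathrm T}. \tag{3.3}$$

*For pooled weights, add $(K-1)(\overline\Sigma_2-\Sigma_2)^{\mathrm T}I^{-1}(\overline\Sigma_2-\Sigma_2)$ to (3.3).*

*Remark 1:* For a consistent $\overline\beta$, (3.1) reduces to $\Sigma_0-\Sigma_2^{\mathrm T}I^{-1}\Sigma_2$. With the true weights, the score terms drop out of the proof and this matrix becomes $\Sigma_0$. These are the two conclusions of [9, Remark 1], without its rate assumption. The minimizer of $\widetilde L_1$ is an admissible $\overline\beta$: the inequality (A.7), applied to $\widetilde L_1$ at $\beta_0$, and Lemma 1 show that its error is $O_p(n^{-1/2})$.

*Remark 2:* The correction in (3.3) is necessary. Since both slopes of $\psi$ are at least $2\min(\tau,1-\tau)$,

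$$(\beta_0-b)^{\mathrm T}\mu\ge2\min(\tau,1-\tau)\,(b-\beta_0)^{\mathrm T}\Sigma_1(b-\beta_0).$$

Thus, for local weights and $K\ge2$, the published formula holds if and only if $b=\beta_0$. The discrepancy arises because [9, Lemma 1] uses the second moment of an uncentered variable, $\eta_i$, as its variance.

For a counterexample with either kind of weights, let $W$ and $T$ be independent uniform signs, and let $Y\sim\mathcal N(0,1)$ be independent of them. Take $\tau=1/2$, $\beta_0=\gamma=0$ and $\overline\beta=(1,0)^{\mathrm T}$. Then $\Sigma_2=\overline\Sigma_2=0$, $\Sigma_0=\overline{\overline\Sigma}_0=\operatorname{diag}(2,2)$, $\overline\Sigma_0=\operatorname{diag}(4,4)$ and $\mu=(-1,0)^{\mathrm T}$. The published covariance is $\operatorname{diag}(2K,2K)$, while the true one is $\operatorname{diag}(K+1,2K)$.

*Remark 3:* Each part of (C6) is used in [9]. Its limit depends on $K$, and its last step minimizes over all of $\mathbb R^d$, which requires an interior $\beta_0$. It also differentiates $\mathrm E[\rho_\tau(\epsilon-t)]$ twice at zero, which for $\tau\ne1/2$ requires $P(\epsilon=0)=0$. With an atom there, even the sample expectile has a non-normal limit [6, Theorem 7]. Finally, [9, (A.7)] uses the value $F(0)$ at every covariate value. We need this last condition only for the identity $H=2g(\tau)\Sigma_1$, where $H=2\mathrm E[|\tau-\mathbf 1(\epsilon\le0)|XX^{\mathrm T}]$. Without it, our proof gives the covariance $H^{-1}\Sigma_*H^{-1}$.

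## IV. DISCUSSION

The proof is shorter for two reasons. First, the inequality (A.7) gives consistency, the rate and the linear representation together. It replaces the quadratic expansion of the objective and the convexity theorem. Second, the linear term is a full-sample mean plus an uncorrelated contrast between machines. Its covariance can therefore be read off, as in (A.5), and the contrast vanishes when the initial estimator is consistent.

The proof in [9] handles $\overline\beta$ as a constant. For that case, our argument consists of Lemma 1 and the three steps below. Lemma 2 supplies the further step needed when $\overline\beta$ is computed from the same data. We make no claim for a number of machines that grows with $n$.

## APPENDIX

Throughout, (C1)–(C6) hold and $C$ denotes a constant independent of $n$. Set $\psi'(u)=2|\tau-\mathbf 1(u\le0)|$ for all $u$, and define

$$f_\beta=\frac R\pi X\psi(Y-X^{\mathrm T}\beta),\qquad A_\beta=\frac R\pi XX^{\mathrm T}\psi'(Y-X^{\mathrm T}\beta).$$

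The vectors $f_\beta$ and $s$ are square integrable, and $\|A_\beta\|\le C$ for all $\beta$. Since $\psi$ is an indefinite integral of $\psi'$,

$$f_x-f_y=\int_0^1A_{x+t(y-x)}\,(y-x)\,dt\qquad(x,y\in\mathbb R^d). \tag{A.1}$$

Conditioning on $(X,Y)$ gives $\mathrm Es=0$, $\mathrm Ef_{\beta_0}=0$, $\mathrm Ef_b=\mu$ and

$$\mathrm E[ss^{\mathrm T}]=I,\quad \mathrm E[f_{\beta_0}s^{\mathrm T}]=\Sigma_2^{\mathrm T},\quad \mathrm E[f_bs^{\mathrm T}]=\overline\Sigma_2^{\mathrm T},\quad H=\mathrm EA_{\beta_0}=2g(\tau)\Sigma_1.$$

Write $h_k=\widehat\gamma_k-\gamma$, which is $O_p(n^{-1/2})$ by (C3).

**Lemma 1:** *If $\beta_n\xrightarrow{p}a$ for a constant $a$, then for each $k$,*

$$-\nabla\widetilde L_k(\beta_n)=\mathbb P_kf_{\beta_n}-\mathrm E[f_as^{\mathrm T}]\,h_k+o_p(n^{-1/2}).$$

*Proof of Lemma 1:* Since $\mathrm E\|V\|^2<\infty$, we have $nP(\|V\|>\eta\sqrt n)\to0$ for every $\eta>0$. Hence $\max_i|V_{ki}^{\mathrm T}h_k|=o_p(1)$. Uniformly over the complete cases on machine $k$,

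$$\frac{\pi(V,\gamma)}{\pi(V,\widehat\gamma_k)}=1+(1-\pi)(e^{-V^{\mathrm T}h_k}-1)=1-(1+o_p(1))\,s^{\mathrm T}h_k. \tag{A.2}$$

Multiply by $f_{\beta_n}$, which vanishes on incomplete cases, and average. The left side becomes $-\nabla\widetilde L_k(\beta_n)$. By (A.1), $\|f_{\beta_n}-f_a\|\le C\|\beta_n-a\|$. The law of large numbers therefore gives $\mathbb P_k[f_{\beta_n}s^{\mathrm T}]\xrightarrow{p}\mathrm E[f_as^{\mathrm T}]$ and $\mathbb P_k[\|f_{\beta_n}\|\|s\|]=O_p(1)$, and the claim follows. ∎

**Lemma 2:** *If $\overline\beta\xrightarrow{p}b$, then $(\mathbb P_N-\mathbb P_1)(f_{\overline\beta}-f_b)=o_p(n^{-1/2})$.*

*Proof of Lemma 2:* Let $G(\beta)=\sqrt n(\mathbb P_N-\mathbb P_1)f_\beta$ and $J(\beta)=\sqrt n(\mathbb P_N-\mathbb P_1)A_\beta$. Group together the $i$th observations of all machines. Each entry of $\sqrt nJ(\beta)$ is then a sum of $n$ independent, centered, uniformly bounded variables. In its $2d$th power, only the $O(n^d)$ products in which no index occurs exactly once can have nonzero mean. Thus $\mathrm E\|J(\beta)\|^{2d}\le C$ for all $\beta$.

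Let $B$ be the ball of radius $r$ about $b$, and let $\operatorname{ave}$ denote the Lebesgue average over $y\in B$. Put $M=(\operatorname{ave}\|J(y)\|^{2d})^{1/(2d)}$. By Fubini's theorem and Jensen's inequality, $\mathrm EM\le C$ for every $r$.

For $x\in B$ and $0<t\le1$, the map $y\mapsto x+t(y-x)$ sends $B$ onto a subset of $B$ with relative volume $t^d$. Jensen's inequality gives $\operatorname{ave}\|J(x+t(y-x))\|\le t^{-1/2}M$. By (A.1),

$$\|G(x)-\operatorname{ave}G(y)\|\le2r\int_0^1t^{-1/2}M\,dt=4rM\qquad\text{for all }x\in B.$$

Apply this at $\overline\beta$ and at $b$. For every $\eta>0$, Markov's inequality yields

$$P(\|G(\overline\beta)-G(b)\|>\eta)\le P(\overline\beta\notin B)+8rC/\eta.$$

Let $n\to\infty$ and then $r\to0$. ∎

*Proof of Theorem 1:*

**Step 1: The linear term.** Let $\phi_\beta=f_\beta-\mathrm E[f_\beta s^{\mathrm T}]I^{-1}s$ be the residual from projecting $f_\beta$ on $s$. Define

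$$S=\mathbb P_N\phi_{\beta_0}+(\mathbb P_N-\mathbb P_1)D,\qquad
D=\begin{cases}\phi_b-\phi_{\beta_0}&\text{for local weights},\\ f_b-f_{\beta_0}&\text{for pooled weights}.\end{cases} \tag{A.3}$$

The first summand has the same covariance with every $\mathbb P_kD$, so it is uncorrelated with the second. Moreover,

$$\operatorname{Var}((\mathbb P_N-\mathbb P_1)D)=(1/n-1/N)\operatorname{Var}(D). \tag{A.4}$$

After grouping the $i$th observations of all machines, $S$ is an average of $n$ independent, identically distributed, centered vectors. The central limit theorem gives

$$\sqrt N\,S\xrightarrow{d}\mathcal N\big(0,\ \operatorname{Var}(\phi_{\beta_0})+(K-1)\operatorname{Var}(D)\big). \tag{A.5}$$

This covariance is $\Sigma_*$. Indeed, the three matrices in parentheses in (3.1) are $\mathrm E[\phi_{\beta_0}\phi_{\beta_0}^{\mathrm T}]$, $\mathrm E[\phi_b\phi_b^{\mathrm T}]$ and $\mathrm E[\phi_{\beta_0}\phi_b^{\mathrm T}]$. For local weights, expanding $\operatorname{Var}(D)=\mathrm E[DD^{\mathrm T}]-\mu\mu^{\mathrm T}$ gives (3.3). For pooled weights, $D$ has the additional uncorrelated component $(\overline\Sigma_2-\Sigma_2)^{\mathrm T}I^{-1}s$, which gives the additional term. If $b=\beta_0$ or $K=1$, both $\Sigma_*$ and $\Sigma$ equal $\operatorname{Var}(\phi_{\beta_0})$.

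**Step 2: The gradient at one point.** Put $\beta^*=\beta_0+H^{-1}S=\beta_0+O_p(n^{-1/2})$. Lemma 1 at $\beta^*$ and at $\overline\beta$, followed by Lemma 2, gives

$$-\nabla\widetilde L(\beta^*)=\mathbb P_1f_{\beta^*}+(\mathbb P_N-\mathbb P_1)f_b-\Sigma_2^{\mathrm T}h_1-\overline\Sigma_2^{\mathrm T}(\overline h-h_1)+o_p(n^{-1/2}),$$

where $\overline h=K^{-1}\sum_kh_k$. Up to $o_p(n^{-1/2})$, the pair $(h_1,\overline h-h_1)$ equals $(I^{-1}\mathbb P_1s,\ I^{-1}(\mathbb P_N-\mathbb P_1)s)$ for local weights and $(I^{-1}\mathbb P_Ns,\ 0)$ for pooled weights. In both cases, substitution yields

$$-\nabla\widetilde L(\beta^*)=S+\mathbb P_1(f_{\beta^*}-f_{\beta_0})+o_p(n^{-1/2}). \tag{A.6}$$

On the segment from $\beta_0$ to $\beta^*$, we have $A_\beta=A_{\beta_0}$ unless $\tau\ne1/2$ and $|\epsilon|\le C\|\beta^*-\beta_0\|$. The proportion of such observations is $o_p(1)$, because for $\tau\neq1/2$ the limit $P(|\epsilon|\le\eta)$ of $\mathbb P_1\mathbf 1(|\epsilon|\le\eta)$ tends to zero with $\eta$. Since $A_\beta$ is bounded, (A.1) and the law of large numbers give

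$$\mathbb P_1(f_{\beta^*}-f_{\beta_0})=-(H+o_p(1))(\beta^*-\beta_0)=-S+o_p(n^{-1/2}).$$

By (A.6), $\nabla\widetilde L(\beta^*)=o_p(n^{-1/2})$.

**Step 3: The quadratic inequality.** Let $\kappa=\min(\tau,1-\tau)$. Since $\psi'\ge2\kappa$,

$$\rho_\tau(v)\ge\rho_\tau(u)+\psi(u)(v-u)+\kappa(v-u)^2.$$

Each weight in (2.2) is at least $R_{ki}$, and $\widetilde L-\widetilde L_1$ is linear. With probability tending to one, $\beta^*\in\mathcal B$, and then

$$0\ge\widetilde L(\widehat\beta)-\widetilde L(\beta^*)\ge\langle\nabla\widetilde L(\beta^*),\widehat\beta-\beta^*\rangle+\kappa\lambda_n\|\widehat\beta-\beta^*\|^2. \tag{A.7}$$

Here $\lambda_n$ is the smallest eigenvalue of $\mathbb P_1[RXX^{\mathrm T}]$. It converges in probability to a limit that is at least $\alpha\lambda_{\min}(\Sigma_1)>0$. Hence, with probability tending to one,

$$\|\widehat\beta-\beta^*\|\le\frac{\|\nabla\widetilde L(\beta^*)\|}{\kappa\lambda_n}=o_p(n^{-1/2}).$$

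As $K$ is fixed, $\sqrt N(\widehat\beta-\beta_0)=H^{-1}\sqrt N\,S+o_p(1)$, and (3.2) follows from (A.5). ∎

*Remark 4:* Suppose that only $\mathrm E[\epsilon^2\mid X]<\infty$ is assumed, as written in [9]. By (C5) and (A.1), $f_\beta$ and $s$ remain square integrable, so only (A.2) needs attention. If the coefficient of $Y$ in $\gamma$ is zero, then $\pi(1-\pi)$ is bounded below, and finiteness of $I$ gives $\mathrm E\|V\|^2<\infty$ as before. Otherwise, (C1) and (C4) give $1-\pi\le Ce^{-c\|V\|}$ for some $c>0$. For $\|h_k\|\le c/2$, the ratio in (A.2) is then $1-s^{\mathrm T}h_k+O(\|h_k\|^2)$ uniformly over complete cases, and Lemma 1 again follows.

## REFERENCES

[1] P. C. Bellec and A. K. Kuchibhotla, "First order expansion of convex regularized estimators," 2019, *arXiv:1910.05480*.

[2] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge, U.K.: Cambridge Univ. Press, 2004.

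[3] L. C. Evans, *Partial Differential Equations*, 2nd ed. Providence, RI, USA: Amer. Math. Soc., 2010.

[4] J. Fan, Y. Guo, and K. Wang, "Communication-efficient accurate statistical estimation," 2019, *arXiv:1906.04870*.

[5] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," Stat. Res. Rep., Univ. Oslo, 1993, *arXiv:1107.3806*.

[6] H. Holzmann and B. Klar, "Expectile asymptotics," 2016, *arXiv:1509.06866*.

[7] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Stat. Assoc.*, vol. 114, no. 526, pp. 668–681, 2019.

[8] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, no. 4, pp. 819–847, 1987.

[9] Y. Pan, Z. Liu, and W. Cai, "Large-scale expectile regression with covariates missing at random," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.2970741.

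[10] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Stat. Assoc.*, vol. 89, no. 427, pp. 846–866, 1994.

[11] B. Sherwood, L. Wang, and X. H. Zhou, "Weighted quantile regression for analyzing health care cost data with missing covariates," *Statist. Med.*, vol. 32, no. 28, pp. 4967–4979, 2013.

[12] J. E. Vazquez, Y. Shen, J. Akulian, C. Hochberg, T. J. Iwashyna, E. A. Stuart, and J. Tong, "Federated learning with incomplete data: When to use complete cases and when to weight," 2026, *arXiv:2605.20125*.

[13] N. Yoshida, "Asymptotic behavior of M-estimator and related random field for diffusion process," *Ann. Inst. Stat. Math.*, vol. 42, no. 2, pp. 221–251, 1990.
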